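# Change of dominating measure and intrinsic minimax rates in Poisson inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular values of a Poisson inverse problem, and hence its source conditions and its degree of ill-posedness, depend on a dominating measure that is not part of the experiment. This dependence is studied for an arbitrary compact, injective operator from a Hilbert space into $L^1$. If some dominating probability measure makes the singular values $2\gamma$-summable, then exactly one makes every observed point contribute equally to the weighted noise level of the discrepancy principle. The measure-free counterparts of the singular values are the widths $s_k$ of the operator in total variation. If $s_k\asymp k^{-b}$, a discrepancy principle that changes the measure between discretization levels has mean squared error of order at most $n^{-2b\nu/(2b\nu+2b+1)}$, adaptively over measure-free source conditions of order $0<\nu\le1$. No bound on the intensity or on singular functions is needed. If $b(1+\nu)>1/2$, this rate is minimax for every such operator under the least favourable known background. Examples show that the lower bound can fail without a background, and also when $b(1+\nu)<1/2$.

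*Mathematics Subject Classification.* 62G05, 62C20, 65J20, 47B06.

*Key words and phrases.* Adaptive estimation, change of density, degree of ill-posedness, discrepancy principle, Poisson inverse problems.

## 1. Introduction

Let $H$ be a real, separable, infinite-dimensional Hilbert space, $(\mathcal Y,\mathcal B,m)$ a $\sigma$-finite measure space, and $\mathcal K:H\to L^1(m)$ a compact, injective linear operator. We observe the points $Y_1,\dots,Y_{N_n}$ of a Poisson process with intensity function $ng$, where $n$ is known and
$$g=g_0+\mathcal Kf. \tag{1.1}$$
The signal $f\in H$ is to be estimated. The *background* $g_0$ is a known nonnegative function with $\int g_0\le1$, possibly zero, and $f$ is *admissible* if $g\ge0$. All integrals are taken with respect to $m$. Since $\|\cdot\|_1$ is the total variation norm of the corresponding measure, $m$ serves only as a notational device.

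Spectral regularization needs a Hilbert norm on the data side. It is obtained by choosing a dominating measure $p\,dm$ and passing to the operator
$$\mathcal K_p:H\to L^2(p\,dm),\qquad \mathcal K_ph=\mathcal Kh/p.$$
If $\mathcal K_p$ is compact, it has a singular system $(\sigma_i,v_i,u_i)$ with $\mathcal K_pv_i=\sigma_iu_i$. The smoothness of $f$ is then described by the source sets
$$\mathcal F^p_{\nu,\rho}:=\{(\mathcal K_p^*\mathcal K_p)^{\nu/2}\xi:\|\xi\|\le\rho\}.$$

In this setting, with $g_0=0$, Szkutnik (2024) introduced a weighted discrepancy principle (DP), extending Mika and Szkutnik (2021). Its noise level is $n^{-1}\int wg$, where
$$w(y):=\sum_i\sigma_i^{2\gamma}u_i^2(y). \tag{1.2}$$
Assuming that $\int wg<\infty$, he proved for suitable filters that the squared error is $\mathcal O_P(n^{-\nu/(\nu+\gamma+1)})$ when $f\in\mathcal F^p_{\nu,\rho}$. If $\sigma_i\asymp i^{-b}$ and $g/p$ is bounded, any $\gamma>1/(2b)$ is allowed. The exponent then comes arbitrarily close to
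$$r:=\frac{2b\nu}{2b\nu+2b+1}, \tag{1.3}$$
which is the minimax exponent under white noise.

Every object in that result depends on $p$, although the data do not. In the two stereological examples of Szkutnik (2024), $p$ is selected because it gives a convenient singular value decomposition (SVD). The choice matters: Section 3 exhibits an operator for which a bad $p$ makes truncated SVD converge at an arbitrarily slow polynomial rate, even though $g/p$ is bounded.

This article asks which dominating measure should be used, and which property of the operator itself determines the attainable rate. There are three main results.

First, suppose that $\sum_i\sigma_i^{2\gamma}<\infty$ for some probability density $p$. Then there is exactly one such density for which the function (1.2) is constant (Theorem 2.2). With that density, $\int wg$ is finite for every signal, and truncated SVD with the weighted DP satisfies an exponential deviation inequality.

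Second, let $s_k$ be the Gelfand numbers of $\mathcal K:H\to L^1$, and let $\mathcal F^*_{\nu,\rho}$, $0<\nu\le1$, be the source sets defined through the total variation norm. Neither involves $p$. If $s_k\asymp k^{-b}$, a DP that uses a separate dominating measure at each discretization level has risk $\mathcal O(n^{-r})$ on all these sets simultaneously, for every background (Theorem 2.6).

Third, if in addition $b(1+\nu)>1/2$, this rate cannot be improved for any such operator (Theorem 2.7):
$$\sup_{g_0}\ \inf_{\hat f}\ \sup_{f\in\mathcal F^*_{\nu,\rho}\text{ admissible}}E\|\hat f-f\|^2\asymp n^{-r}. \tag{1.4}$$
Thus, in this range, the white noise formula holds for all operators once the singular values are replaced with $s_k$. The results are stated in Section 2, illustrated in Section 3, discussed in Section 4 and proved in Section 5.

Minimax rates under $L^2$ risk have been obtained for particular operators, each with its own dominating measure, by Johnstone and Silverman (1990, 1991), Cavalier and Koo (2002) and Dudek and Szkutnik (2008), among others. More general results impose conditions relative to a fixed measure. These concern the action of the operator in a Sobolev scale (Antoniadis and Bigot, 2006), the noise covariance (Bissantz et al., 2007), or the Sobolev norms of the intensities (Werner and Hohage, 2012). Asymptotic equivalence with white noise also requires smooth intensities that are not too small (Ray and Schmidt-Hieber, 2018). Under white noise itself, versions of DP with exact rates are due to Stankewitz (2020) and Jahn (2022). We know of no earlier result that determines a Poisson minimax rate from one sequence of numbers attached to an otherwise arbitrary operator.

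Several ideas are borrowed. The factorization of $L^1$-valued operators through $L^2$ is due to Grothendieck and Maurey (Maurey, 1974). Theorem 2.2 is an infinite-dimensional, Schatten-norm analogue of the change of density of Lewis (1978), and resembles the equivalence theorems of optimal design (Kiefer, 1974). The iteration (2.6) is a variant of that of Cohen and Peng (2015). Norm minimization under several residual constraints goes back to Nemirovski (1985), and was analysed for inverse problems by Frick et al. (2012). Lemma 5.5 was suggested by the known relations between widths and entropy in spaces of cotype 2 (Pisier, 1989).

## 2. Whitened discrepancy estimators

For $p\ge0$, write $\|z\|_{1/p}:=(\int z^2/p)^{1/2}$, with $0/0=0$ and $a/0=\infty$ for $a>0$. By the Cauchy–Schwarz inequality,
$$\|z\|_1\le\Big(\int p\Big)^{1/2}\|z\|_{1/p}. \tag{2.1}$$
A probability density $p$ is called *dominating* if $\|\mathcal Kh\|_{1/p}\le C\|h\|$ for some $C$ and all $h\in H$.

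**Definition 2.1.** The *intrinsic singular values* of $\mathcal K$ are its Gelfand numbers
$$s_k:=\inf_{\operatorname{codim}X<k}\ \sup_{h\in X,\ \|h\|\le1}\|\mathcal Kh\|_1,$$
where $X$ runs over closed subspaces of $H$.

The same formula with $\|\cdot\|_{1/p}$ in place of $\|\cdot\|_1$ defines $\sigma_k(p)$. These are the usual singular values when $\mathcal K_p$ is compact. The classical factorization theorem gives (see Lemma 5.1)
$$s_k\le\inf_p\sigma_k(p)\le\sqrt{\pi/2}\;s_k, \tag{2.2}$$
with the infimum over dominating densities. For lower bounds, we make

**Assumption A:** $s_k\asymp k^{-b}$ for some $b>0$.

We call $b$ the *intrinsic degree of ill-posedness*. By Lemma 5.1, it is the supremum of the decay exponents of $\sigma_k(p)$ over all dominating densities.

**Theorem 2.2.** *Let $\gamma>0$, and suppose that $W_\gamma:=\inf_p\sum_i\sigma_i(p)^{2\gamma}$ is finite, where $p$ runs over dominating densities. Then the infimum is attained at a unique $p_\gamma$, and in the singular system of $\mathcal K_{p_\gamma}$*
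$$\sum_i\sigma_i^{2\gamma}u_i^2(y)=W_\gamma\quad\text{for almost all }y\text{ with }p_\gamma(y)>0.$$
*For no other dominating density $p$ with compact $\mathcal K_p$ is (1.2) a finite constant on $\{p>0\}$. Under Assumption A, $W_\gamma<\infty$ if and only if $\gamma>1/(2b)$.*

We call $p_\gamma$ the *whitening density*, and we always set $u_i=0$ where the dominating density vanishes. If $g_0=0$, the weighted noise level under $p_\gamma$ is $n^{-1}W_\gamma\int g$, and its unbiased estimator is $W_\gamma N_n/n^2$. In particular, Assumption 1 of Szkutnik (2024) holds for every signal.

In the singular system of $\mathcal K_{p_\gamma}$, put
$$Z_i:=\frac1n\sum_{l=1}^{N_n}u_i(Y_l)-\int u_ig_0.$$
The truncated SVD estimator with the weighted DP is
$$\tilde f:=\sum_{i\le\hat k}\frac{Z_i}{\sigma_i}v_i,\qquad \hat k:=\min\Big\{k\ge0:\sum_{i>k}\sigma_i^{2\gamma}Z_i^2\le\tau W_\gamma\frac{n+N_n}{n^2}\Big\}.$$
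The term $n$ is added to $N_n$ to obtain uniformity over intensities of small mass.

**Corollary 2.3.** *Let $W_\gamma<\infty$, $0<\tau\le n$ and $\nu,\rho>0$. For every background and every admissible $f\in\mathcal F^{p_\gamma}_{\nu,\rho}$, with probability at least $1-3e^{-c\tau}$,*
$$\|\tilde f-f\|^2\le16\,\rho^{\frac{2(\gamma+1)}{\nu+\gamma+1}}\Big(\frac{\tau W_\gamma(1+\int g)}{n}\Big)^{\frac{\nu}{\nu+\gamma+1}},$$
*where $c>0$ is an absolute constant.*

Under Assumption A, taking $\gamma$ close to $1/(2b)$ and $\tau$ a small power of $n$ gives exponents arbitrarily close to $r$, for every $\nu$. The smoothness class, however, still depends on $\gamma$, and $r$ itself is not reached. We now remove both defects for $\nu\le1$.

**Definition 2.4.** For $0<\nu\le1$ and $\rho>0$, the *intrinsic source set* is
$$\mathcal F^*_{\nu,\rho}:=\{f\in H:\langle f,h\rangle\le\rho\|\mathcal Kh\|_1^\nu\|h\|^{1-\nu}\text{ for all }h\in H\}. \tag{2.3}$$

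This is a variational source condition of the homogeneous type studied by Andreev et al. (2015), with the total variation norm on the data side. We have
$$\bigcap_p\mathcal F^p_{\nu,\rho}\subset\mathcal F^*_{\nu,\rho}. \tag{2.4}$$
Indeed, by the interpolation inequality (Engl et al., 1996, (2.49)), each $f\in\mathcal F^p_{\nu,\rho}$ satisfies (2.3) with $\|\mathcal Kh\|_{1/p}$ in place of $\|\mathcal Kh\|_1$. Moreover, $\inf_p\|\mathcal Kh\|_{1/p}=\|\mathcal Kh\|_1$, as is seen by mixing $|\mathcal Kh|/\|\mathcal Kh\|_1$ with a small multiple of a dominating density.

For bounded $\phi$, define $\mathcal K^*\phi$ by $\langle\mathcal K^*\phi,h\rangle=\int\phi\,\mathcal Kh$. It coincides with $\mathcal K_p^*\phi$ for every dominating $p$. By the Hahn–Banach theorem,
$$\mathcal F^*_{1,\rho}=\{\mathcal K^*\phi:\|\phi\|_\infty\le\rho\}.$$

**Definition 2.5.** A *discretization scheme* is a sequence $(V_j,q_j)_{j\ge0}$, where $q_j$ is a dominating density and $V_j\subset L^1$ is a space of dimension at most $2^j$ on which $\|\cdot\|_{1/q_j}$ is finite. Its errors are
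$$\eta_j:=\sup_{\|h\|\le1}\ \inf_{z\in V_j}\|\mathcal Kh-z\|_{1/q_j}.$$

The spaces $V_j$ may be finite element spaces, or images of such spaces under $\mathcal K$. Every operator has a scheme with
$$\eta_j\le2s_{2^j}. \tag{2.5}$$
To obtain one, use (2.2) to choose $q_j$ and a subspace $X_j$ of codimension less than $2^j$ on which $\|\mathcal Kh\|_{1/q_j}\le2s_{2^j}\|h\|$, and put $V_j=\mathcal K(X_j^\perp)$.

Each level is now given its own dominating measure. Let $\Lambda_j(p):=(\sum_iz_i^2)^{1/2}$, where $(z_i)$ is any basis of $V_j$ that is orthonormal in $\|\cdot\|_{1/p}$. Iterate
$$p^{(0)}:=\frac{q_0+q_j+g_0}{3},\qquad p^{(t+1)}:=p^{(0)}+2^{-j/2}\Lambda_j(p^{(t)}). \tag{2.6}$$
A step requires one Gram matrix and no data. By Lemma 5.2, the iterates increase to a function $p_j$ with $\int p_j\le3$. Take $(z_i)$ orthonormal in $\|\cdot\|_{1/p_j}$, and put $U_j:=(z_i/p_j)_i$. The same lemma shows that the Euclidean norm of $U_j$ satisfies $|U_j|^2\le2^j$.

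The discrepancy and the noise level at level $j$ are
$$D_j(h):=\Big|\frac1n\sum_{l=1}^{N_n}U_j(Y_l)-\int U_j\,(g_0+\mathcal Kh)\Big|,\qquad \hat\delta_j^2:=2^j\,\frac{n+N_n}{n^2}.$$
Let $\mathcal C\subset H$ be a closed convex set known to contain $f$, for example $H$ or a cone of nonnegative functions. Fix a coarsest level $j_0$ with $1\le2^{j_0}\le n$, and define
$$\hat f:=\operatorname{argmin}\big\{\|h\|:\ h\in\mathcal C,\ \|h\|\le n,\ D_j(h)\le4\hat\delta_j\text{ for }j_0\le j\le\log_2n\big\}. \tag{2.7}$$
If the constraints cannot be met, set $\hat f:=0$. This convex program is the residual form of DP, and it uses no SVD.

**Theorem 2.6.** *Consider any discretization scheme and any background. Let $f\in\mathcal C$ be admissible with $\|f\|\le n$, and put $L:=1+\sigma_1(q_0)\|f\|$.*

1. *Outside an event of probability at most $(3+\log_2n)\exp(-2^{j_0/2}/(36L))$,*
$$\|\hat f-f\|\le\|f-\mathcal K^*\phi\|+3\eta_j\|\phi\|_\infty+5\|\phi\|_\infty^{1/2}\Big(\frac{L2^j}{n}\Big)^{1/4} \tag{2.8}$$
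*for all bounded $\phi$ and all $j_0\le j\le\log_2n$.*

2. *If $\eta_j\to0$ and $\log^3n\le2^{j_0}=o(n)$, then $E\|\hat f-f\|^2\to0$ for every fixed $f$.*

3. *Suppose that $\eta_j\le C_02^{-jb}$ with $b>0$, and that $\log^3n\le2^{j_0}\le n^{1/(4b+1)}$. If $f\in\mathcal F^*_{\nu,\rho}$ with $0<\nu\le1$, then $\|\hat f-f\|^2\le Cn^{-r}$ outside the event in (1), and*
$$E\|\hat f-f\|^2\le Cn^{-r}\qquad\text{for }n\ge n_0.$$
*Here $C$ and $n_0$ depend only on $C_0,b,\nu,\rho$ and $\sigma_1(q_0)$.*

By (2.5), part (2) applies to every compact injective operator, and part (3) to every operator that satisfies Assumption A. The choice $2^{j_0}\asymp\log^3n$ involves none of $b,\nu,\rho$. The choice $2^{j_0}\asymp n^{1/(4b+1)}$ gives the same rates outside an event of probability at most $C\exp(-cn^{1/(8b+2)})$.

For $\mathcal F\subset H$, let $R_n(\mathcal F,g_0)$ be the minimax value of $E\|\hat f-f\|^2$ over admissible $f\in\mathcal F$. Put $R_n(\mathcal F):=\sup_{g_0}R_n(\mathcal F,g_0)$.

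**Theorem 2.7.** *Let Assumption A hold, and let $\nu,\rho>0$ with $b(1+\nu)>1/2$.*

1. *If $\nu\le1$, then*
$$R_n(\mathcal F^*_{\nu,\rho})\asymp R_n\Big(\bigcap_p\mathcal F^p_{\nu,\rho}\Big)\asymp n^{-r}.$$
*There is also one background $g_0$, independent of $n$, for which $R_n(\mathcal F^*_{\nu,\rho},g_0)\ge cn^{-r}\log^{-4}n$ for all large $n$.*

2. *Without the restriction $\nu\le1$, every dominating density $p$ with compact $\mathcal K_p$ satisfies*
$$\limsup_{n\to\infty}n^rR_n(\mathcal F^p_{\nu,\rho})>0.$$

The proof gives these lower bounds for the squared error with probability at least $1/2$. Part (2) therefore shows that no dominating density improves on the exponent approached in Corollary 2.3.

The last result says when the singular values in a given measure are already the intrinsic ones.

**Proposition 2.8.** *Let $p$ be a dominating density with $\sigma_k(p)\asymp k^{-b}$, $b>0$. Then $s_k\asymp k^{-b}$ if and only if*
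$$\inf_k\int\Big(\frac1k\sum_{i\le k}u_i^2\Big)^{1/2}p>0. \tag{2.9}$$
*A sufficient condition for (2.9) is $\inf_i\int|u_i|\,p>0$.*

## 3. Examples

**Two stereological problems.** We use the solution spaces and singular systems given in Szkutnik (2024, Sec. 3), with the dominating measures normalized.

In the Spektor–Lord–Willis problem, $H=L^2([0,1],x\,dx)$ and
$$\mathcal Kf(y)=2y\int_y^1f(x)\,x\,dx.$$
For $p(y)=2y$, one has $\sigma_i\asymp i^{-1}$ and $|u_i|\le\sqrt2$, so $\int|u_i|p\ge1/\sqrt2$. By Proposition 2.8, the intrinsic degree is $1$, and (1.4) holds with $r=2\nu/(2\nu+3)$ for all $0<\nu\le1$. Since $\mathcal K^*\phi(x)=2\int_0^xy\phi(y)\,dy$, the set $\mathcal F^*_{1,\rho}$ consists of the $\rho$-Lipschitz functions of $x^2$ that vanish at zero. For $\gamma=1$, we have $w=\sum_i(\mathcal Kv_i)^2/p^2=2y^2(1-y^2)/p^2$ in any dominating density. The whitening density is thus $3y(1-y^2)^{1/2}$, and $W_1=2/9$.

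In Wicksell's problem, the customary density is $p(y)=4\pi^{-1}(1-y^2)^{1/2}$. It gives $\sigma_i\asymp i^{-1/2}$ and $u_i(\cos\vartheta)=\sin(2i\vartheta)/\sin\vartheta$. Since $(1-y^2)|u_i(y)|\le1$,
$$\int|u_i|p\ge\int(1-y^2)u_i^2p=\frac4\pi\int_0^{\pi/2}\sin^2\vartheta\,\sin^2(2i\vartheta)\,d\vartheta=\frac12.$$
The intrinsic degree is $1/2$, and (1.4) holds with $r=\nu/(\nu+2)$ for all $0<\nu\le1$. Because $u_i(1)=2i$, the function $w$ is unbounded in the customary measure for all $\gamma\le3$. Theorem 2.2 makes it constant for any given $\gamma>1$.

**Multiplicative censoring.** Let $H=L^2[0,1]$ and $\mathcal Kf(y)=\int_y^1x^{-1}f(x)\,dx$. With Lebesgue measure on the data side, this is the adjoint of Hardy's operator. It has norm $2$ and is not compact, so it has no SVD.

Take $q_j(y)=1/(2\sqrt y)$, and let $V_j$ consist of the step functions on the mesh $y_l=(l/k)^4$, $k=2^j$. Approximating $\mathcal Kh$ by zero on the first cell contributes at most $8k^{-2}\|h\|^2$ to the squared error. Approximating it by $\mathcal Kh(y_l)$ on $[y_l,y_{l+1}]$, $l\ge1$, contributes at most
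$$2\sqrt{y_{l+1}}\Big(\frac{y_{l+1}-y_l}{y_l}\Big)^2\int_{y_l}^{y_{l+1}}h^2\le Ck^{-2}\int_{y_l}^{y_{l+1}}h^2.$$
Hence $\eta_j\le C2^{-j}$. In particular, $\mathcal K$ is compact into $L^1$, and Theorem 2.6 gives the risk bound $Cn^{-2\nu/(2\nu+3)}$ on $\mathcal F^*_{\nu,\rho}$.

**A diagonal operator.** Let $m$ be counting measure on $\mathbb N$, $H=\ell^2$, and $(\mathcal Kf)_i=a_if_i$ with $a_i=i^{-b-1/2}$. The singular values of $\mathcal K_p$ are the numbers $a_i/\sqrt{p(i)}$, rearranged. Clearly $s_k^2\le\sum_{i\ge k}a_i^2$. For any $p$, at least $k$ indices $i\le2k$ have $p(i)\le1/k$, so $\sigma_k(p)\ge a_{2k}\sqrt k$. By (2.2), $s_k\asymp k^{-b}$. Also, $\mathcal F^*_{1,\rho}=\{f:|f_i|\le\rho a_i\}$. This operator shows three things.

(a) *No single measure need realize the intrinsic degree.* Suppose that $\sigma_k(p)\le Ck^{-b}$ for all $k$. Then at least $k$ indices in $(2k,4k]$ have $p(i)\ge c/k$. Every dyadic block has mass at least $c$, which is impossible.

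(b) *A bad measure can lose almost the whole exponent.* Fix $0<\varepsilon<b/2$. Let $p(i)$ be proportional to $a_i^2i^b$ for odd $i$ and to $a_i^2i^{2\varepsilon}$ for even $i$. Take $g_0=p$ and $f_i=\rho a_i$, so that $g/p$ is bounded. If the SVD is truncated at a small level $\lambda$, the omitted odd coordinates give squared bias at least $c\lambda^4$. The retained even coordinates give variance at least $c\lambda^{-2-1/\varepsilon}/n$. Every deterministic truncation thus has risk at least $cn^{-4\varepsilon}$, whereas Theorem 2.6 gives $Cn^{-2b/(4b+1)}$.

(c) *The background cannot be omitted from Theorem 2.7.* If $g_0=0$ and $f\in\mathcal F^*_{1,\rho}$, the count at $i$ divided by $na_i$ estimates $f_i$ without bias and with variance at most $\rho/n$. Keeping about $n^{1/(2b+1)}$ coordinates gives the faster rate $n^{-2b/(2b+1)}$.

**The threshold $b(1+\nu)=1/2$.** Let $m$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$, $H=\ell^2$, and $\mathcal Kf(y)=\sum_ii^{-b}f_iy_i$. Then $s_k=\sqrt{2/\pi}\,k^{-b}$.

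Fix any background. Admissible signals $f^1,\dots,f^M$ satisfy $\int\max_a(-\mathcal Kf^a)\le\int g_0\le1$. If their images are $\varepsilon$-separated in $L^1$, Sudakov's inequality (Ledoux and Talagrand, 2011, Ch. 3) gives $\log M\le C\varepsilon^{-2}$. Take a maximal such family in $\mathcal F^*_{\nu,\rho}$, with $\varepsilon=n^{-1/4}$.

Following Yatracos (1985), select the member $\check f$ whose expected counts on the sets $\{\mathcal Kf^a>\mathcal Kf^{a'}\}$ are uniformly closest to the observed ones. The triangle inequality and Bernstein's inequality for these at most $M^2$ counts give
$$E\|\mathcal K(\check f-f)\|_1\le C\Big(\varepsilon+\sqrt{\frac{\log(2M)}n}+\frac{\log(2M)}n\Big)\le Cn^{-1/4}.$$
By (2.3), $\|\check f-f\|^{1+\nu}\le2\rho\|\mathcal K(\check f-f)\|_1^\nu$. Jensen's inequality now yields $R_n(\mathcal F^*_{\nu,\rho})\le Cn^{-\nu/(2+2\nu)}$. This is $o(n^{-r})$ whenever $b(1+\nu)<1/2$, so the constant $1/2$ in Theorem 2.7 cannot be lowered.

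## 4. Discussion and conclusions

The dominating measure is a tuning parameter of a Poisson inverse problem, and it can be selected before any data are seen. For a given residual smoothing parameter $\gamma$, Theorem 2.2 provides a canonical choice. Under Assumption A, this choice exists exactly for $\gamma>1/(2b)$, so the critical value of $\gamma$ is a property of the operator alone. In both stereological problems the customary measures give the intrinsic degree of ill-posedness.

Szkutnik (2024) left open whether stronger error bounds hold outside exponentially small events. Corollary 2.3 gives such bounds for truncated SVD in the whitening measure, with a growing $\tau$. Theorem 2.6 gives them at the exact rate, together with a bound on the risk. That theorem also accounts for discretization through $\eta_j$. It concerns a different estimator and different source sets, however, and so does not settle the conjecture on Galerkin approximations made in that article.

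Two limitations remain. The exact rate is proved only for $\nu\le1$, and some restriction on the order is unavoidable for measure-free source conditions. In the Spektor–Lord–Willis problem, a source condition of order two in every dominating density forces $\chi f'$ to be continuous for every positive step function $\chi$, and hence $f=0$. Also, the lower bound uses an unfavourable background. For a prescribed one, Theorem 2.6 still applies, but example (c) shows that a faster rate may be possible. We do not determine that rate.

## 5. Proofs

Four standard facts will be used.

*Factorization* (Maurey, 1974; Wojtaszczyk, 1991, Sec. III.H). For every bounded operator $S$ from a real Hilbert space into $L^1(m)$, there is a probability density $q$ with $\|Sh\|_{1/q}\le\sqrt{\pi/2}\,\|S\|\|h\|$ for all $h$.

*Hölder's inequality for Schatten quasi-norms.* If $1/t=1/t_1+1/t_2$ with $t_1,t_2>0$, then $\|S_1S_2\|_{(t)}\le\|S_1\|_{(t_1)}\|S_2\|_{(t_2)}$. This follows from Horn's inequality (Simon, 2005, Ch. 1).

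*The Lieb–Thirring inequality* (Araki, 1990). For positive operators $T,S$ and $\gamma\ge1$,
$$\operatorname{tr}(T^{1/2}ST^{1/2})^\gamma\le\operatorname{tr}(T^{\gamma/2}S^\gamma T^{\gamma/2}).$$

*Concentration* (Reynaud-Bouret, 2003, Cor. 2). Let $\Phi$ take values in a separable Hilbert space, with $\|\Phi\|\le B$ and $\int\langle t,\Phi\rangle^2g\le\varsigma^2$ for all unit vectors $t$. Put $G:=\int g$. Then, with probability at least $1-e^{-x}$,
$$\Big\|\frac1n\sum_l\Phi(Y_l)-\int\Phi g\Big\|\le2B\sqrt{\frac Gn}+\sqrt{\frac{12\varsigma^2x}n}+\frac{34Bx}n. \tag{5.1}$$
Here the expectation of the left-hand side has been bounded by $B\sqrt{G/n}$. In addition, Bernstein's inequality gives, with probability at least $1-2e^{-n/10}$,
$$\tfrac12(1+G)\le1+N_n/n\le\tfrac32(1+G). \tag{5.2}$$

**Lemma 5.1.** *Inequality (2.2) holds. Under Assumption A, for every $\varepsilon>0$ there is $C_1$ such that, for each $k=2^J$, $J\ge0$, some dominating density $p$ satisfies*
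$$\sigma_i(p)\le C_1i^{-b}\max\{i/k,k/i\}^\varepsilon\qquad\text{for all }i. \tag{5.3}$$

*Proof.* The left inequality in (2.2) follows from (2.1). For the right one, apply the factorization theorem to $\mathcal K$ and to its restriction to a subspace $X$, obtaining densities $q$ and $q_X$. The density $(1-t)q_X+tq$ is dominating for $0<t<1$. Let $t\to0$ and optimize over $X$.

For (5.3), choose dominating densities $q_l$ with $\sigma_{2^l}(q_l)\le2s_{2^l}$. Put
$$p:=Z^{-1}\sum_{l\ge0}2^{-2\varepsilon|l-J|}q_l,$$
where the normalizing constant $Z$ is bounded in terms of $\varepsilon$. For $2^l\le i<2^{l+1}$, we get $\sigma_i(p)\le2Z^{1/2}2^{\varepsilon|l-J|}s_{2^l}$, which proves (5.3). □

**Lemma 5.2.** *The iterates (2.6) increase to a function $p_j\ge p^{(0)}$ with $\int p_j\le3$, and $|U_j|^2\le2^j$ almost everywhere.*

*Proof.* Fix pointwise versions of a basis of $V_j$. Then
$$\Lambda_j(p)(y)=\sup\{|z(y)|:z\in V_j,\ \|z\|_{1/p}\le1\},$$
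which increases with $p$. Since $p^{(1)}\ge p^{(0)}$, the iterates increase.

We have $\|\Lambda_j(p)\|_{1/p}^2=\dim V_j\le2^j$. By (2.1), $\int p^{(t+1)}\le1+(\int p^{(t)})^{1/2}$. Hence all the integrals are at most $3$, and so is the integral of the limit $p_j$.

The Gram matrices of a fixed basis converge by dominated convergence. Their limit is nonsingular, because $p_j$ is finite almost everywhere. Therefore $p_j=p^{(0)}+2^{-j/2}\Lambda_j(p_j)$, and $|U_j|=\Lambda_j(p_j)/p_j\le2^{j/2}$. □

**Lemma 5.3.** *Let $p$ be a dominating density with compact $\mathcal K_p$. If $\sigma_{l+1}\le s_{2k}/2$, then*
$$I:=\int\Big(\sum_{k<i\le l}\sigma_i^2u_i^2\Big)^{1/2}p\ \ge\ \tfrac12\sqrt k\,s_{2k}.$$

*Proof.* Since $\sigma_{2k}\ge s_{2k}>0$, we have $l\ge2k$. Let $X:=\operatorname{Span}(v_i:k<i\le l)$, and consider the probability density
$$q:=I^{-1}\Big(\sum_{k<i\le l}(\mathcal Kv_i)^2\Big)^{1/2}.$$
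The quadratic form $\|\mathcal Kh\|_{1/q}^2$ on $X$ has trace $I^2$, so its $k$-th largest eigenvalue is at most $I^2/k$. By (2.1), $\|\mathcal Kh\|_1\le Ik^{-1/2}\|h\|$ on a subspace $X'$ of codimension $k-1$ in $X$.

The space $X'\oplus\overline{\operatorname{Span}}(v_i:i>l)$ has codimension $2k-1$ in $H$. Hence
$$s_{2k}\le Ik^{-1/2}+\sigma_{l+1}\le Ik^{-1/2}+s_{2k}/2.\qquad\square$$

**Lemma 5.4.** *Let $b(1+\nu)>1/2$, $A\ge1$, $d\ge4A$ and $\lambda:=d^{-b}$. Suppose that $h_1,\dots,h_M\in H$, a probability density $p$ and a function $\bar g$ satisfy, for all $a\ne a'$,*
$$\begin{gathered}\log M\ge d/A,\qquad\|h_a-h_{a'}\|\ge\lambda^\nu/A,\qquad\|\mathcal Kh_a\|_{1/p}\le A\lambda^{1+\nu},\\ |\mathcal Kh_a|\le\bar g,\qquad\int\bar g\le A\lambda^{1+\nu}\sqrt d.\end{gathered} \tag{5.4}$$
*Let $0<t\le(8A^3)^{-1/2}$. Then $g_*:=p/2+t\bar g$ is a background. If $0<\theta\le1$, $g_0\ge\theta g_*$ and $n\le d^{2b\nu+2b+1}$, then the signals $f_a:=\theta th_a$ are admissible, and every estimator $\check f$ satisfies*
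$$\max_a\mathrm P_{f_a}\Big(\|\check f-f_a\|\ge\frac{\theta t\lambda^\nu}{2A}\Big)\ge\frac12.$$

*Proof.* We have $t\int\bar g\le tA\,d^{1/2-b(1+\nu)}\le1/2$, so $g_*$ is a background. Admissibility follows from $|\mathcal Kf_a|\le\theta t\bar g\le g_0$. The Kullback–Leibler divergence of the process with signal $f_a$ from the process with signal $0$ is at most
$$n\int\frac{(\mathcal Kf_a)^2}{g_0}\le2nt^2A^2\lambda^{2+2\nu}\le\frac d{4A}.$$
Also, $\log2\le d/(4A)$. By Fano's inequality, any rule for identifying $a$ errs with average probability at least $1/2$. The separation in (5.4) completes the proof. □

The next lemma is the main step of the lower bound. It constructs exponentially many alternatives with bounded source functions, using only the sequence $(s_k)$.

**Lemma 5.5.** *Let Assumption A hold with $b>1/4$. There is $A\ge1$ such that, for all large $k=2^J$, one can find functions $\psi^1,\dots,\psi^M$ bounded by $1$ with the following properties. The elements $h_a:=\mathcal K^*\psi^a$ satisfy (5.4) with $d=k$, $\nu=1$ and suitable $p,\bar g$, and $\|h_a\|\le Ak^{-b}$.*

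*Proof.* Fix $0<\varepsilon<b-1/4$, put $\lambda=k^{-b}$, and take $p$ from (5.3). In its singular system,
$$\sigma_i\le\omega_i:=C_1\lambda(k/i)^{b+\varepsilon}\quad(i\le k),\qquad\sigma_i\le C_1\lambda(k/i)^{b-\varepsilon}\quad(i\ge k). \tag{5.5}$$
Constants below do not depend on $k$. For $\|\phi\|_\infty\le1$, write $\phi_i:=\int\phi u_ip$. Then $\sum_i\phi_i^2\le1$ and $\mathcal K^*\phi=\sum_i\sigma_i\phi_iv_i$.

*Step 1: a large separated family.* By (5.5), there is an integer $B$ with $\sigma_{Bk+1}\le s_{2k}/2$. Let $P$ be the projection onto $X:=\operatorname{Span}(v_i:k<i\le Bk)$, and put
$$S:=\{P\mathcal K^*\phi:\|\phi\|_\infty\le1\}.$$
All elements of $S$ have norm at most $C_1\lambda$. For a standard Gaussian vector $\zeta$ in $X$, Lemma 5.3 gives
$$E\sup_{h\in S}\langle h,\zeta\rangle=E\|\mathcal K\zeta\|_1=\sqrt{2/\pi}\,I\ge c_1\lambda\sqrt k.$$
Let $M_0$ be the size of a maximal $c_2\lambda$-separated subset of $S$, where $c_2:=c_1/(2\sqrt B)$. Approximating $S$ by this subset gives
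$$c_1\lambda\sqrt k\le C_1\lambda\sqrt{2\log M_0}+c_2\lambda\sqrt{Bk}.$$
Hence $\log M_0\ge c_3k$. We obtain functions $\phi^1,\dots,\phi^{M_0}$, bounded by $1$, whose images under $\mathcal K^*$ are $c_2\lambda$-separated.

*Step 2: removing low frequencies.* Let $l:=\lfloor\kappa k\rfloor$, with $0<\kappa<1$ to be chosen, and put $\omega:=\omega_l$. The vectors $(\omega_i^2\phi_i^a)_{i\le l}$ lie in an ellipsoid with semi-axes $\omega_i^2\ge\omega^2$. By comparison of volumes, it can be covered by at most
$$3^l\prod_{i\le l}\frac{\omega_i^2}{\omega^2}=3^l\Big(\frac{l^l}{l!}\Big)^{2(b+\varepsilon)}\le\big(3e^{2(b+\varepsilon)}\big)^l$$
balls of radius $\omega^2$. Choose $\kappa$ so that this is at most $e^{c_3k/2}$. Then $\omega\le C\lambda$ for large $k$.

One ball contains $M\ge e^{c_3k/2}$ of the vectors, say the first $M$. Put $\psi^a:=(\phi^a-\phi^1)/2$. These functions are bounded by $1$, the elements $h_a$ are $c_2\lambda/2$-separated, and
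$$\sum_{i\le l}\sigma_i^4(\psi_i^a)^2\le\omega^4.$$

*Step 3: norms and envelope.* Let $\bar\sigma_i:=\omega$ for $i\le l$ and $\bar\sigma_i:=\sigma_i$ for $i>l$. Then $\bar\sigma_i\le\omega$ for all $i$, and
$$\sum_i(\sigma_i/\bar\sigma_i)^4(\psi_i^a)^2\le2. \tag{5.6}$$
Consequently,
$$\|\mathcal Kh_a\|_{1/p}^2=\sum_i\sigma_i^4(\psi_i^a)^2\le2\omega^4,\qquad\|h_a\|^2=\int\psi^a\,\mathcal Kh_a\le\sqrt2\,\omega^2.$$
Since $\mathcal Kh_a=p\sum_i\sigma_i^2\psi_i^au_i$, the Cauchy–Schwarz inequality and (5.6) give
$$|\mathcal Kh_a|\le\bar g:=p\Big(2\sum_i\bar\sigma_i^4u_i^2\Big)^{1/2}.$$
Finally,
$$\int\bar g\le\Big(2\sum_i\bar\sigma_i^4\Big)^{1/2}\le C\lambda^2\sqrt k,$$
by (5.5) and because $4(b-\varepsilon)>1$. □

**Proof of Theorem 2.2.** For a positive multiple $p$ of a dominating density, define
$$A_p:=p^{-1/2}\mathcal K:H\to L^2(m),\qquad F(p):=\|A_p\|_{(2\gamma)}^{2\gamma}.$$
Write $W=W_\gamma$, and note that $W\ge s_1^{2\gamma}>0$. By homogeneity,
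$$W\le\Big(\int p\Big)^\gamma F(p). \tag{5.7}$$

*Existence and uniqueness.* Let $p,p'$ be dominating densities with finite $F$, and put $q:=\sqrt{pp'}$. Then $A_q^*A_q=A_p^*A_{p'}$, so Hölder's inequality gives $F(q)\le\sqrt{F(p)F(p')}$. By (5.7),
$$W\le\Big(\int\sqrt{pp'}\Big)^\gamma\sqrt{F(p)F(p')}. \tag{5.8}$$
Two minimizers therefore have Hellinger affinity one, and coincide.

By (5.8), the square roots of a minimizing sequence $(p^l)$ form a Cauchy sequence in $L^2(m)$. A subsequence of $(p^l)$ thus converges almost everywhere to a probability density $p$. The operators $A_{p^l}$ are uniformly bounded, so $p$ is dominating by Fatou's lemma. For each $h$, the functions $A_{p^l}h$ are bounded in $L^2(m)$ and converge almost everywhere, hence weakly, to $A_ph$.

Each singular value is lower semicontinuous in the weak operator topology, being the supremum of the corresponding singular values of finite-dimensional compressions. Therefore $F(p)\le W$, and $p=p_\gamma$ is the minimizer.

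*Constancy of $w$.* Let $|\psi|\le1$, $|t|<1/2$, and $p^t:=p/(1+t\psi)$. With $T:=A_p^*A_p$,
$$A_{p^t}^*A_{p^t}=T^{1/2}(\mathrm{Id}+t\Gamma)T^{1/2},\qquad\langle\Gamma v_i,v_l\rangle=\int\psi u_iu_lp,\qquad\|\Gamma\|\le1.$$
For $\gamma\le1$, Jensen's inequality gives
$$F(p^t)\le\sum_i\sigma_i^{2\gamma}(1+t\langle\Gamma v_i,v_i\rangle)^\gamma.$$
For $\gamma\ge1$, the Lieb–Thirring inequality gives
$$F(p^t)\le\sum_i\sigma_i^{2\gamma}\langle(\mathrm{Id}+t\Gamma)^\gamma v_i,v_i\rangle.$$
In both cases $F(p^t)\le W+\gamma t\int\psi wp+\mathcal O(t^2)$. Also, $\int p^t=1-t\int\psi p+\mathcal O(t^2)$. Substituting into (5.7), we get
$$0\le\gamma t\int\psi(w-W)p+\mathcal O(t^2).$$
Both signs of $t$ are allowed and $\psi$ is arbitrary, so $w=W$ almost everywhere on $\{p>0\}$.

*The converse.* Suppose that $w$ is a finite constant on $\{p>0\}$ for some dominating $p$ with compact $\mathcal K_p$. Integration against $p$ shows that this constant is $F(p)$. In the singular system of $\mathcal K_p$, define $Qv_i:=\sigma_i^\gamma u_i\sqrt{p_\gamma}$. Then
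$$\|Q\|_{(2)}^2=\int wp_\gamma\le F(p),\qquad\langle A_{p_\gamma}v_l,Qv_i\rangle=\sigma_i^\gamma\int u_i\,\mathcal Kv_l=\sigma_i^{\gamma+1}\delta_{il}.$$
Hölder's inequality for $Q^*A_{p_\gamma}$, with exponents $2$ and $2\gamma$, yields
$$F(p)^{\frac{\gamma+1}{2\gamma}}\le F(p)^{\frac12}W^{\frac1{2\gamma}}.$$
Thus $F(p)\le W$, and $p=p_\gamma$.

Finally, let Assumption A hold. If $\gamma\le1/(2b)$, then $W_\gamma\ge\sum_is_i^{2\gamma}=\infty$. If $\gamma>1/(2b)$, then $W_\gamma<\infty$ by (5.3) with $k=1$ and small $\varepsilon$. □

**Proof of Corollary 2.3.** Put $x:=\tau/12800$. We may assume that $x\ge1$, since otherwise $3e^{-x}>1$. Apply (5.1) to $\Phi=(\sigma_i^\gamma u_i)_i$, with $B^2=W_\gamma$ and $\varsigma^2=W_\gamma G$. With probability at least $1-3e^{-x}$, both (5.2) and
$$\Big(\sum_i\sigma_i^{2\gamma}(Z_i-\sigma_i\mu_i)^2\Big)^{1/2}\le40\sqrt{\frac{xW_\gamma(1+G)}n}\le\delta:=\frac{\sqrt{\tau W_\gamma(n+N_n)}}{2n}$$
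hold, where $\mu_i:=\langle f,v_i\rangle$.

The rest is the classical deterministic argument. Write $\beta:=\gamma+1$. The stopping threshold equals $4\delta^2$, so $\sum_{i>\hat k}\sigma_i^{2\beta}\mu_i^2\le9\delta^2$. By Hölder's inequality,
$$\Big(\sum_{i>\hat k}\mu_i^2\Big)^{1/2}\le\rho^{\frac\beta{\nu+\beta}}(3\delta)^{\frac\nu{\nu+\beta}}.$$
If $\hat k\ge1$, its minimality gives
$$\delta^2<\sum_{i\ge\hat k}\sigma_i^{2\beta}\mu_i^2\le\rho^2\sigma_{\hat k}^{2(\nu+\beta)}.$$
The error in the first $\hat k$ coordinates is then at most $\delta\sigma_{\hat k}^{-\beta}\le\rho^{\frac\beta{\nu+\beta}}\delta^{\frac\nu{\nu+\beta}}$. Add the two bounds, and use $\delta^2\le\tau W_\gamma(1+G)/n$. □

**Proof of Theorem 2.6.** We first show that $f$ satisfies the constraints in (2.7) with high probability. Note that $G\le L$. Fix a level $j$ with $k:=2^j\le n$.

For a unit vector $t$, the function $u:=\langle t,U_j\rangle$ satisfies $\int u^2p_j=1$ and $|u|\le\sqrt k$. Since $3p_j\ge g_0$ and $3p_j\ge q_0$,
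$$\int u^2g\le3+\sqrt k\int|u|\,|\mathcal Kf|\le3+\sqrt k\,\|\mathcal Kf\|_{1/p_j}\le3+\sqrt{3k}\,(L-1)\le3L\sqrt k.$$
Apply (5.1) with $B=\sqrt k$, $\varsigma^2=3L\sqrt k$ and $x=\sqrt k/(36L)$. Each of its last two terms is at most $\sqrt{k/n}$. Together with (5.2), this gives
$$D_j(f)\le2(\sqrt G+1)\sqrt{k/n}\le4\hat\delta_j.$$
By a union bound, these inequalities and (5.2) hold at all levels, outside an event of the probability stated in (1). We work outside that event.

The feasible set in (2.7) is closed and convex, and it contains $f$. Its element of minimal norm satisfies $\langle\hat f,f-\hat f\rangle\ge0$. With $h:=f-\hat f$, this means that
$$\|h\|^2\le\langle f,h\rangle. \tag{5.9}$$
Both $f$ and $\hat f$ are feasible, so $|\int U_j\,\mathcal Kh|\le8\hat\delta_j$. The left-hand side is the norm of the orthogonal projection of $\mathcal Kh$ onto $V_j$ with respect to $\|\cdot\|_{1/p_j}$. Since $3p_j\ge q_j$, the remainder has norm at most $\sqrt3\,\eta_j\|h\|$. Using (2.1), $\int p_j\le3$ and $\hat\delta_j^2\le3L2^j/n$, we obtain
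$$\|\mathcal Kh\|_1\le24\sqrt{L2^j/n}+3\eta_j\|h\|. \tag{5.10}$$

By (5.9), $\|h\|^2\le\|f-\mathcal K^*\phi\|\,\|h\|+\|\phi\|_\infty\|\mathcal Kh\|_1$. Inserting (5.10) and solving the quadratic inequality proves (2.8).

On the exceptional event, $\|\hat f-f\|\le2n$. If $2^{j_0}\ge\log^3n$, that event contributes $o(1/n)$ to the risk, uniformly for bounded $L$. Since $\mathcal K$ is injective, the elements $\mathcal K^*\phi$ with bounded $\phi$ are dense in $H$. Part (2) now follows from (2.8) with $j=j_0$.

For part (3), taking $h=f$ in (2.3) gives $\|f\|\le\rho\,\sigma_1(q_0)^\nu$, so $L$ is bounded. By (5.9) and (2.3), the error $h=f-\hat f$ satisfies $\|h\|^{1+\nu}\le\rho\|\mathcal Kh\|_1^\nu$. Considering which term in (5.10) is larger, we get
$$\|h\|\le\max\Big\{\rho(6\eta_j)^\nu,\ \rho^{\frac1{1+\nu}}\big(48\sqrt{L2^j/n}\big)^{\frac\nu{1+\nu}}\Big\}.$$
Take the largest $j$ with $2^j\le n^{1/(2b\nu+2b+1)}$. Then $j\ge j_0$ because $\nu\le1$, and both terms are $\mathcal O(n^{-r/2})$. □

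**Proof of Theorem 2.7.** *Part (1).* The upper bounds follow from Theorem 2.6, (2.4) and (2.5).

For the lower bounds, note that $b>1/4$. Let $k=2^J$ be the smallest power of two with $k^{2b\nu+2b+1}\ge n$. Put $\lambda=k^{-b}$, and take $h_a=\mathcal K^*\psi^a$ from Lemma 5.5. The elements $\lambda^{\nu-1}h_a$ satisfy (5.4) with $d=k$ and the given $\nu$.

Let $q$ be any dominating density, and put $T:=\mathcal K_q^*\mathcal K_q$. Since $\psi^a$ has norm at most $1$ in $L^2(q\,dm)$, polar decomposition gives $h_a=T^{1/2}\xi$ with $\|\xi\|\le1$. By the interpolation inequality,
$$\|T^{(1-\nu)/2}\xi\|\le\|h_a\|^{1-\nu}\le(A\lambda)^{1-\nu}.$$
Hence $t\lambda^{\nu-1}h_a\in\mathcal F^q_{\nu,\rho}$ for all $q$ simultaneously, provided that $tA^{1-\nu}\le\rho$. Lemma 5.4, with a small fixed $t$, $\theta=1$ and $g_0=g_*$, gives the lower bound $c\lambda^{2\nu}\asymp n^{-r}$.

To obtain a single background, let $g_*^{(J)}$ be the one just constructed for $k=2^J$. Put $g_0:=\sum_JJ^{-2}g_*^{(J)}$, with the sum over all sufficiently large $J$. Lemma 5.4 with $\theta=J^{-2}\asymp\log^{-2}n$ gives the claim.

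*Part (2).* By (2.2), $\sigma_k\ge c_0k^{-b}$ for some $c_0>0$. There are thus infinitely many $k$ with $\sigma_{2k}\ge2^{-b-1}\sigma_k$. For such $k$, put
$$d:=\lfloor(c_0/\sigma_k)^{1/b}\rfloor\le k,\qquad\lambda:=d^{-b}.$$
Then $d\to\infty$ by compactness, and $\sigma_{k+i}\asymp\lambda$ for $1\le i\le d$. Consider the elements
$$\lambda^\nu d^{-1/2}\sum_{i\le d}\epsilon_iv_{k+i},\qquad\epsilon\in\{-1,1\}^d.$$
By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), at least $2^{d/8}$ of them are $\lambda^\nu/2$-separated. They satisfy (5.4) with a fixed $A$ and
$$\bar g:=\lambda^\nu p\Big(\sum_{i\le d}\sigma_{k+i}^2u_{k+i}^2\Big)^{1/2}.$$
After multiplication by a small fixed $t$, they belong to $\mathcal F^p_{\nu,\rho}$. Lemma 5.4 with $n=\lfloor d^{2b\nu+2b+1}\rfloor$ completes the proof. □

**Proof of Proposition 2.8.** Suppose that $s_k\asymp k^{-b}$. Lemma 5.3, with $l=Bk$ and a large fixed integer $B$, gives
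$$\int\Big(\sum_{i\le Bk}u_i^2\Big)^{1/2}p\ge\frac{\sqrt k\,s_{2k}}{2\sigma_k}\ge c\sqrt k.$$
This implies (2.9).

Conversely, let $c>0$ be the infimum in (2.9). Put $\bar u:=(k^{-1}\sum_{i\le k}u_i^2)^{1/2}$ and $S:=\{\bar u\le2/c\}$. Since $\int\bar u^2p=1$, we have $\int_{S^c}\bar up\le c/2$, and hence $\int_S\bar u^2p\ge c^2/4$.

The matrix $\Gamma:=(\int_Su_iu_{i'}p)_{i,i'\le k}$ has eigenvalues in $[0,1]$ and trace at least $c^2k/4$. With $l:=\lfloor c^2k/16\rfloor$ and $k$ large, it therefore has at least $2l$ eigenvalues not smaller than $c^2/8$.

For any dominating density $q$, define $Q:\mathbb R^k\to L^2(m)$ by $Qt:=\mathbf 1_S\sqrt q\sum_it_iu_i$. Then $\|Q\|_{(2)}^2\le4k/c^2$. On $\operatorname{Span}(v_i:i\le k)$, the operator $Q^*A_q$ has the matrix $\Gamma\operatorname{diag}(\sigma_i(p))$. Its $2l$-th singular value is at most the product of the $l$-th singular values of $Q$ and $A_q$, so
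$$\frac{c^2}8\,\sigma_k(p)\le\Big(\frac{4k}{c^2l}\Big)^{1/2}\sigma_l(q).$$
Taking the infimum over $q$ and using (2.2) gives $s_l\ge c'l^{-b}$. The reverse bound follows from $s_l\le\sigma_l(p)$. The last assertion of the proposition follows from $\bar u\ge k^{-1}\sum_{i\le k}|u_i|$. □

## References

Andreev, R., Elbau, P., de Hoop, M. V., Qiu, L., and Scherzer, O. Generalized convergence rates results for linear inverse problems in Hilbert spaces. *Numer. Funct. Anal. Optim.*, **36**, 549–566 (2015).

Antoniadis, A. and Bigot, J. Poisson inverse problems. *Ann. Statist.*, **34**, 2132–2158 (2006).

Araki, H. On an inequality of Lieb and Thirring. *Lett. Math. Phys.*, **19**, 167–170 (1990).

Bissantz, N., Hohage, T., Munk, A., and Ruymgaart, F. Convergence rates of general regularization methods for statistical inverse problems and applications. *SIAM J. Numer. Anal.*, **45**, 2610–2636 (2007).

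Cavalier, L. and Koo, J.-Y. Poisson intensity estimation for tomographic data using a wavelet shrinkage approach. *IEEE Trans. Inform. Theory*, **48**, 2794–2802 (2002).

Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. In *Proceedings of the 47th ACM Symposium on Theory of Computing*, pp. 183–192 (2015).

Dudek, A. and Szkutnik, Z. Minimax unfolding of the spheres size distribution from linear sections. *Statist. Sinica*, **18**, 1063–1080 (2008).

Engl, H. W., Hanke, M., and Neubauer, A. *Regularization of inverse problems*. Kluwer, Dordrecht (1996).

Frick, K., Marnitz, P., and Munk, A. Shape-constrained regularization by statistical multiresolution for inverse problems: asymptotic analysis. *Inverse Problems*, **28**, 065006 (2012).

Jahn, T. Optimal convergence of the discrepancy principle for polynomially and exponentially ill-posed operators under white noise. *Numer. Funct. Anal. Optim.*, **43**, 145–167 (2022).

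Johnstone, I. M. and Silverman, B. W. Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.*, **18**, 251–280 (1990).

Johnstone, I. M. and Silverman, B. W. Discretization effects in statistical inverse problems. *J. Complexity*, **7**, 1–34 (1991).

Kiefer, J. General equivalence theory for optimum designs (approximate theory). *Ann. Statist.*, **2**, 849–879 (1974).

Ledoux, M. and Talagrand, M. *Probability in Banach spaces*. Springer, Berlin (2011).

Lewis, D. R. Finite dimensional subspaces of $L_p$. *Studia Math.*, **63**, 207–212 (1978).

Maurey, B. *Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$*. Astérisque, **11** (1974).

Mika, G. and Szkutnik, Z. Towards adaptivity via a new discrepancy principle for Poisson inverse problems. *Electron. J. Stat.*, **15**, 2029–2059 (2021).

Nemirovski, A. S. Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.*, **23** (6), 1–11 (1985).

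Pisier, G. *The volume of convex bodies and Banach space geometry*. Cambridge University Press (1989).

Ray, K. and Schmidt-Hieber, J. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.*, **1**, 101–170 (2018).

Reynaud-Bouret, P. Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields*, **126**, 103–153 (2003).

Simon, B. *Trace ideals and their applications*, 2nd ed. American Mathematical Society, Providence (2005).

Stankewitz, B. Smoothed residual stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.*, **14**, 3396–3428 (2020).

Szkutnik, Z. Weighted discrepancy principle and optimal adaptivity in Poisson inverse problems. *ALEA, Lat. Am. J. Probab. Math. Stat.*, **21**, 1101–1122 (2024).

Tsybakov, A. B. *Introduction to nonparametric estimation*. Springer, New York (2009).

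Werner, F. and Hohage, T. Convergence rates in expectation for Tikhonov-type regularization of inverse problems with Poisson data. *Inverse Problems*, **28**, 104004 (2012).

Wojtaszczyk, P. *Banach spaces for analysts*. Cambridge University Press (1991).

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, **13**, 768–774 (1985).
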